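# A Hodges–Lehmann bound for multiplicative bias correction of generalized Birnbaum–Saunders kernel density estimators, and the critical kurtosis 35

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Birnbaum–Saunders (GBS) kernel density estimators admit two multiplicative bias corrections with the same rate of convergence, that of Terrell and Scott (TS) and that of Jones, Linton and Nielsen (JLN). We ask how much can be lost by choosing the wrong one. We consider continuous nonincreasing generators with finite kurtosis $\kappa$, and bounded, positive, four times continuously differentiable densities. Efficiency is the ratio of sample sizes giving the same optimal asymptotic mean integrated squared error. For every such generator, JLN can be arbitrarily more efficient than TS. In the other direction, the efficiency of JLN relative to TS is bounded away from zero, uniformly in the density, if and only if $\kappa<35$. We find the exact worst case for $\kappa$ close to 35. For the classical Birnbaum–Saunders kernel the efficiency exceeds 0.93 for every such density and every value of the TS parameter.

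*AMS subject classifications:* 62G07, 62G20, 26D10

*Keywords:* Asymptotic relative efficiency; Multiplicative bias correction; Generalized Birnbaum–Saunders kernel; Integral inequality

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from an unknown density $f$ on $(0,\infty)$. An asymmetric kernel estimator with bandwidth $h$ has the form

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i).\tag{1}$$

Jin and Kawczak (2003) took $K_{x,h}$ to be a Birnbaum–Saunders (BS) density. Marchant, Bertin, Leiva, and Saulo (2013) passed to the generalized (GBS) family, in which a generator $g$ is left to the user. Multiplicative bias correction (MBC) lowers the bias of (1) from $O(h)$ to $O(h^2)$ and keeps the estimate nonnegative. Its two standard forms are due to Terrell and Scott (1980) (TS) and Jones, Linton, and Nielsen (1995) (JLN). Hirukawa (2010) and Hirukawa and Sakudo (2014) carried them over to asymmetric kernels, and Zougab and Adjabi (2016) to the GBS family.

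The leading biases of TS and JLN are different nonlinear functionals of $f$, and the methods have been compared one density at a time. For symmetric kernels, Jones and Signorini (1997) put the mean squared errors of many corrections in a common form and ranked them by simulation. Zougab and Adjabi (2016) report a mixed ranking, although JLN has the smaller integrated squared bias in all 24 settings of their Table 5. We know of no bound on the relative efficiency of the two methods that holds for all smooth densities, even with symmetric kernels.

The model for such a bound is the theorem of Hodges and Lehmann (1956): the efficiency of the Wilcoxon test relative to the $t$ test is unbounded above and never falls below 0.864. Our aim is to find the generators for which JLN stands in the same relation to TS. Under assumptions A1 and A2 below, and with asymptotically optimal bandwidths, they are exactly those with kurtosis below 35. For Student-$t$ generators this means more than $67/16$ degrees of freedom. For the classical BS kernel and the TS parameter $a=1/2$ of Zougab and Adjabi, the worst-case efficiency lies between 0.945 and 0.981.

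The lower bounds are integral inequalities for positive functions, of the kind studied by Bernis (1996). For the classical kernel we use the method of Jüngel and Matthes (2006), adding exact derivatives until the integrand is nonnegative. To reach the sharp threshold, we build a nonpolynomial exact derivative from a Volterra-type Lyapunov function of a planar differential system.

Section 2 recalls the estimators. Section 3 defines the efficiency and states the results, and Section 4 gives examples. Proofs are collected in Section 5, and Section 6 concludes.

## 2. A short review on MBC-GBS estimators

### 2.1. GBS kernels

A generator $g$ defines a symmetric density $K(z)=c_g\,g(z^2)$. For $Z$ with density $K$, write

$$u_1=\mathbb EZ^2,\qquad u_2=\mathbb EZ^4,\qquad \kappa=u_2/u_1^2\ge1 .$$

We call $\kappa$ the kurtosis of the generator. The GBS kernel is

$$K_{x,h}(y)=\frac1y\,k_h\Big(\log\frac yx\Big),\qquad k_h(u)=\frac1{\sqrt h}\,K\Big(\frac{2\sinh(u/2)}{\sqrt h}\Big)\cosh\frac u2 .$$

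The normal generator $g(u)=e^{-u/2}$ gives the classical BS kernel. Other common choices are the power-exponential (PE) generator $\exp(-u^\nu/2)$ and the Student-$t$ generator $(1+u/\nu)^{-(\nu+1)/2}$.

### 2.2. The two corrections

For a fixed $a\in(0,1)$, the corrected estimators are

$$\hat f_{TS}(x)=\hat f_h(x)\big\{\hat f_h(x)/\hat f_{h/a}(x)\big\}^{a/(1-a)},\tag{2}$$

with $0/0=0$, and

$$\hat f_{JLN}(x)=\hat f_h(x)\,\frac1n\sum_{i=1}^n\frac{K_{x,h}(X_i)}{\hat f_h(X_i)}.\tag{3}$$

Both use the same generator. As in Zougab and Adjabi (2016), neither is renormalized.

## 3. Relative efficiency of the two corrections

### 3.1. Asymptotic bias and variance

The following assumptions are in force throughout.

**A1.** The generator $g$ is continuous and nonincreasing on $[0,\infty)$, and $u_2<\infty$.

**A2.** The density $f$ is bounded, positive and four times continuously differentiable on $(0,\infty)$.

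Put $\phi(t)=f(e^t)$ and $K_a(z)=\sqrt a\,K(\sqrt a\,z)$, and define

$$B_{TS}=\frac\kappa3(\phi''''-\phi'')-\frac{(\phi'')^2}{\phi},\qquad B_{JLN}=\phi\Big(\frac{\phi''}{\phi}\Big)'',\tag{4}$$

$$V_{TS}=\int\Big(\frac{K-aK_a}{1-a}\Big)^2,\qquad V_{JLN}=\int(2K-K*K)^2 .$$

**Proposition 1.** *Assume A1, A2 and $h\asymp n^{-2/9}$. Uniformly on compact subsets of $(0,\infty)$,*

$$\operatorname{bias}\hat f_{TS}(x)=-\frac{u_1^2h^2}{8a}B_{TS}(\log x)+o(h^2),\qquad \operatorname{bias}\hat f_{JLN}(x)=-\frac{u_1^2h^2}{4}B_{JLN}(\log x)+o(h^2),$$

*and the variances are $\{V+o(1)\}f(x)/(nh^{1/2}x)$, with $V=V_{TS}$ and $V=V_{JLN}$ respectively.*

**Proof.** See Section 5.1.

Expansions of this type are standard. We prove them because our results depend on the constants, which differ in three places from those printed by Zougab and Adjabi (2016):

- In their TS bias, the factor $1/2$ should multiply only $l_1^2/f$.
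- Their TS variance factor is the one belonging to the normal generator.
- The JLN variance involves $2K-K*K$ in place of $K$. This is the form in Jones et al. (1995), and Igarashi and Kakizawa (2020) established the variance inflation for asymmetric kernels.

### 3.2. Global efficiency

By Proposition 1, the mean integrated squared error of either estimator on a compact interval $I$ has leading part $\beta_1h^4+\beta_2/(nh^{1/2})$. Its minimum over $h$ is an absolute constant times $\beta_1^{1/9}(\beta_2/n)^{8/9}$. Take the ratio $n_{TS}/n_{JLN}$ of sample sizes at which the two minima agree, and let $I\uparrow(0,\infty)$. This gives the efficiency of JLN relative to TS,

$$e(f)=\frac{V_{TS}}{V_{JLN}}\Big\{\frac{r(f)}{2a}\Big\}^{1/4},\qquad r(f)=\frac{\|B_{TS}\|}{\|B_{JLN}\|},\qquad \|B\|^2=\int_{\mathbb R}B(t)^2e^t\,dt .\tag{5}$$

Values above 1 favour JLN. The integral $\int_If(x)x^{-1}dx$ cancels, so it need not converge on the whole half-line.

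Let $\mathcal F$ be the set of densities satisfying A2 for which at least one of the two norms is finite. Lemma 1 below shows that $\|B_{TS}\|>0$, so $r(f)\in[0,\infty]$ is well defined on $\mathcal F$. The worst case for JLN is determined by

$$m(\kappa)=\inf_{f\in\mathcal F}r(f).\tag{6}$$

### 3.3. Bounds valid for all densities

**Theorem 1.** *Under A1 and A2, for every $a\in(0,1)$:*

(i) *$\inf_{\mathcal F}e(f)>0$ if and only if $\kappa<35$.*

(ii) *For every $\kappa$,*
$$m(\kappa)\le\frac{(35-\kappa)_+}{24},$$
*and there is an absolute constant $\kappa_0<35$ such that equality holds for all $\kappa\ge\kappa_0$.*

(iii) *$\sup_{\mathcal F}e(f)=\infty$. For the lognormal density $f_\sigma$ with parameters $(0,\sigma^2)$, we have $r(f_\sigma)\sim(\kappa+1)\sigma^4/32$ as $\sigma\to\infty$.*

**Proof.** See Section 5.3.

The number 35 comes from deep troughs of the density. Where $\phi$ is close to $|t|^\alpha$ for small $|t|$, the leading parts of (4) are

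$$\alpha(\alpha-1)\Big\{\frac\kappa3(\alpha-2)(\alpha-3)-\alpha(\alpha-1)\Big\}|t|^{\alpha-4}\qquad\text{and}\qquad 6\alpha(\alpha-1)|t|^{\alpha-4}.$$

Square integrability is borderline at $\alpha=7/2$, where their ratio is $(\kappa-35)/24$. The main work is to show that no other shape of $f$ lowers the threshold.

For the classical kernel the bounds are explicit.

**Theorem 2.** *Under A2, with the normal generator:*

(i) *$4/5\le m(3)\le(6/7)^{1/2}$. Hence, for $a=1/2$,*
$$0.945<(4/5)^{1/4}\le\inf_{\mathcal F}e(f)\le(6/7)^{1/8}<0.981 .$$

(ii) *$e(f)>0.93$ for every $f\in\mathcal F$ and every $a\in(0,1)$.*

(iii) *If $a=1/2$, $f\in\mathcal F$ and $\{x^2f'(x)/f(x)\}'\le1/2$ for all $x>0$, then $e(f)>1$.*

**Proof.** See Section 5.4.

## 4. Examples

The Student-$t$ generator with $\nu>4$ has $\kappa=3(\nu-2)/(\nu-4)$, which is below 35 exactly when $\nu>67/16$. The PE generator has $\kappa=\Gamma(\frac5{2\nu})\Gamma(\frac1{2\nu})/\Gamma(\frac3{2\nu})^2$. Table 1 shows that both families cross the threshold. The two generators simulated by Zougab and Adjabi, PE(2) and $t(5)$, lie below it.

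**Table 1.** Worst-case efficiency of JLN relative to TS.

| Generator | PE(2) | Normal | $t(5)$ | PE(1/4) | $t(67/16)$ | PE(1/5) |
|---|---|---|---|---|---|---|
| $\kappa$ | 2.19 | 3 | 9 | 25.2 | 35 | 51.95 |
| $\inf e$ | $>0$ | $>0.93$ | $>0$ | $>0$ | $0$ | $0$ |

Now take the normal generator and $a=1/2$. Then $K_a=K*K$, so $V_{TS}=V_{JLN}$ and $e=r^{1/4}$. The condition in Theorem 2(iii) holds for the exponential and half-Student densities and for all Pareto densities $\alpha(1+x)^{-\alpha-1}$, because $x^2f'/f$ decreases in each case.

For the Pareto density $(1+x)^{-2}$, put $y=x/(1+x)$. Then $f^2dx=(1-y)^2dy$ and

$$B_{TS}/\phi=84y^4-120y^3+32y^2,\qquad B_{JLN}/\phi=36y^4-64y^3+30y^2-2y .$$

The squared norms are $296/385$ and $50/693$, so $e\approx1.34$. For the lognormal density, the formulas at the end of Section 5.3 give

$$e(f_\sigma)^8=\tfrac18(\sigma^2+1)(\sigma^2+4)^2+\tfrac1{64}\sigma^4(\sigma^2+2)^2 .$$

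Thus $e\approx1.26$, $1.63$ and $2.09$ for $\sigma=1$, $2$ and $3$.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. Proof of Proposition 1

All estimates are uniform for $t=\log x$ in compact sets. We write $o_2(h^2)$ for a random variable whose $L^2$ norm is $o(h^2)$. Note that $(nh^{1/2})^{-1}\asymp h^4$.

#### 5.1.1. The uncorrected estimator

Let $t_i=\log X_i$ and $\mu_n=n^{-1}\sum_i e^{-t_i}\delta_{t_i}$. This measure has mean $\phi(t)dt$. Put

$$\hat\phi_h(t)=\hat f_h(e^t)=k_h*\mu_n(t),\qquad \phi_h=k_h*\phi,\qquad\zeta_h=\hat\phi_h-\phi_h .$$

By A1, $K$ is nonincreasing in $|z|$ and $K(z)\le C(1+|z|)^{-5}$. Hence, for small $h$,

$$k_h(u)e^{|u|}\le Ch^{-1/2},\qquad k_h\le a^{-1/2}k_{h/a},\qquad k_h(u')\le2k_h(u)\ \text{ if }|u|\le|u'|\le|u|+1.\tag{7}$$

The function $k_h$ is the density of $U=2\operatorname{arsinh}(h^{1/2}Z/2)$. Since $0\le hZ^2-U^2\le Ch^2Z^4$, dominated convergence gives

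$$\mathbb EU^2=hu_1-\tfrac1{12}h^2u_2+o(h^2),\qquad \mathbb EU^4=h^2u_2+o(h^2),\qquad\mathbb E(U^4;|U|>\epsilon)=o(h^2)$$

for each $\epsilon>0$. By Taylor's formula and the boundedness of $\phi$,

$$\phi_h=\phi+\tfrac12hu_1\phi''+\tfrac1{24}h^2u_2(\phi''''-\phi'')+o(h^2).\tag{8}$$

By (7), the summands of $\hat\phi_h(t)$ and their variances are $O(h^{-1/2})$. So $\zeta_h(t)$ has $L^4$ norm $O(h^2)$, and Bernstein's inequality gives $\mathbb P\{|\zeta_h(t)|>h^2\log n\}\le2e^{-c\log^2n}$. Conditioning on each $t_i$ in turn and taking a union bound, we may assume that $|\zeta_h|+|\zeta_{h/a}|\le Ch^2\log n$ at $t$ and at all $t_i\in[t-1,t+1]$. The exceptional event is negligible in $L^2$, because every quantity below is bounded by a power of $n$.

Finally, $h^{1/2}k_h(h^{1/2}\cdot)\to K$ pointwise and in $L^1$. With (7), this gives, for $0<a\le1$,

$$nh^{1/2}\operatorname{cov}\{\zeta_h(t+h^{1/2}z),\zeta_{h/a}(t+h^{1/2}z')\}\to\phi(t)e^{-t}\int K(y-z)K_a(y-z')\,dy.\tag{9}$$

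#### 5.1.2. The TS estimator

By (7), $\hat f_{TS}\le C\hat f_h$. Linearizing (2) gives

$$\hat f_{TS}(e^t)=\phi_h^{1/(1-a)}\phi_{h/a}^{-a/(1-a)}+\frac{\zeta_h-a\zeta_{h/a}}{1-a}+o_2(h^2).$$

By (8),

$$\log\phi_h=\log\phi+\tfrac12hu_1\phi''/\phi+\tfrac18h^2u_1^2B_{TS}/\phi+o(h^2).$$

In $(\log\phi_h-a\log\phi_{h/a})/(1-a)$, the term of order $h$ cancels and the term of order $h^2$ is multiplied by $-1/a$. This gives the bias, and (9) gives the variance.

#### 5.1.3. The JLN estimator

The correction factor in (3) is $\hat w=k_h*(\mu_n/\hat\phi_h)$. Choose $\ell\asymp h^{1/2}$ such that $k_h\ge c/\ell$ on $[-\ell,\ell]$. On an interval $J$ of length $\ell$ we have $\hat\phi_h\ge c\mu_n(J)/\ell$, so the measure $\mu_n/\hat\phi_h$ gives $J$ mass at most $C\ell$. Sum over a partition into such intervals and use (7). It follows that $\hat w\le C$, and that points at distance more than 1 from $t$ contribute at most $C\,\mathbb P(|U|>1/2)=o(h^2)$ to $\hat w(t)$.

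Let $\tilde k=k_h1_{[-1,1]}$ and $\bar\mu_n=\mu_n-\phi\,dt$. At the remaining sample points, $1/\hat\phi_h=1/\phi_h-\zeta_h/\phi_h^2+O(h^4\log^2n)$. Therefore

$$\hat w=\tilde k*\frac{\phi}{\phi_h}+\tilde k*\frac{\bar\mu_n}{\phi_h}-\tilde k*\frac{\phi\,\zeta_h}{\phi_h^2}-\tilde k*\frac{\zeta_h\bar\mu_n}{\phi_h^2}+o_2(h^2).$$

By (8), $\phi/\phi_h=1-\frac12hu_1\phi''/\phi+h^2w_2+o(h^2)$ with $w_2$ continuous. Since $\phi''/\phi$ is $C^2$, the first term equals

$$\phi/\phi_h-\tfrac14h^2u_1^2(\phi''/\phi)''+o(h^2).$$

Replacing $1/\phi_h$ and $\phi/\phi_h^2$ by $1/\phi(t)$ shows that the second and third terms together equal $(\zeta_h-\tilde k*\zeta_h)/\phi+o_2(h^2)$.

The fourth term is a degenerate V-statistic of order two. Its kernel has supremum and second moment $O(h^{-1})$, so its $L^2$ norm is $O(n^{-1}h^{-1})=o(h^2)$.

Since $\hat w$ is bounded and tends to 1 in probability, $\zeta_h(\hat w-1)=o_2(h^2)$. Hence

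$$\hat f_{JLN}(e^t)=(\phi_h+\zeta_h)\hat w=\phi-\tfrac14h^2u_1^2B_{JLN}+2\zeta_h-\tilde k*\zeta_h+o_2(h^2).$$

The bias follows. The variance follows from (9) with $a=1$ and dominated convergence. □

### 5.2. Four lemmas

Put $\gamma=3/\kappa\in(0,3]$ and $\gamma_0=3/35$, and let

$$v=\frac{\phi'}\phi,\qquad q=\frac{\phi''}\phi,\qquad\theta=\frac{\phi'''}\phi,\qquad b_\gamma=\frac{\phi''''}\phi-q-\gamma q^2,\qquad\langle P\rangle=\int_{\mathbb R}P\,\phi^2e^t\,dt .$$

Then $\|B_{TS}\|^2=\gamma^{-2}\langle b_\gamma^2\rangle$, $\|B_{JLN}\|^2=\langle(q'')^2\rangle$ and $\langle1\rangle=\int f^2<\infty$. Differentiation gives

$$v'=q-v^2,\qquad q'=\theta-vq,\qquad\theta'=\gamma q^2-v\theta+b_\gamma+q,\tag{10}$$

$$q''=b_\gamma+q+(\gamma-1)q^2-2v\theta+2v^2q.\tag{11}$$

A function $G$ on $\mathbb R^3$ has *degree* $d$ if $G(sv,s^2q,s^3\theta)=s^dG(v,q,\theta)$ for all $s>0$. A continuous function of degree $d$ is $O(N^d)$, where

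$$N=|v|+|q|^{1/2}+|\theta|^{1/3}.$$

For $G\in C^1$ of degree $d$, the function

$$D_\gamma G=(q-v^2)G_v+(\theta-vq)G_q+(\gamma q^2-v\theta)G_\theta+2vG$$

has degree $d+1$, and (10) gives

$$(\phi^2e^tG)'=\phi^2e^t\{D_\gamma G+b_\gamma G_\theta+qG_\theta+G\}.\tag{12}$$

In Lemmas 1–3, constants depend at most on $\gamma$.

**Lemma 1.** *For every $\gamma>0$, $\langle1\rangle\le(16/3)^2\langle b_\gamma^2\rangle$.*

**Proof.** Assume that the right side is finite. The function $y=\phi e^{t/2}$ is positive and lies in $L^2(\mathbb R)$. The inequality $\phi''''-\phi''\ge\phi b_\gamma$ implies

$$\mathcal Qy:=(1-2\partial_t)^2(1+2\partial_t)(1-\tfrac23\partial_t)\,y\le\tfrac{16}3\,y|b_\gamma| .$$

Each factor of $\mathcal Q$ is inverted on $L^2$ by convolution with a one-sided exponential density. So $\mathcal Q$ is inverted by convolution with a probability density $\pi$. If $\omega$ is a smooth compactly supported probability density, then $\omega*y\in H^4(\mathbb R)$ and

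$$0\le\omega*y=\pi*\mathcal Q(\omega*y)\le\tfrac{16}3\,\pi*\omega*(y|b_\gamma|).$$

Take $L^2$ norms and let $\omega$ tend to a point mass. □

The next lemma is the main step. Define the function of degree 8

$$\Delta=N^4(7q-5v^2)^2+N^2(7\theta-3vq)^2 .$$

**Lemma 2.** *Let $0<\gamma\le3$.*

(i) *If $d=6$, or if $d=7$ and $\gamma>\gamma_0$, there is $G\in C^1(\mathbb R^3)$ of degree $d$ with $D_\gamma G\ge cN^{d+1}$.*

(ii) *There is $G\in C^1(\mathbb R^3)$ of degree 7 with $D_{\gamma_0}G\ge c\Delta$ and $(G_\theta-q^2)^2\le C\Delta$.*

**Proof.** For (ii) we take $d=7$ and $\gamma=\gamma_0$ throughout.

*Step 1: a planar system.* On $\Omega=\{q>0,\ v\theta>0\}$, use the positive coordinates $\rho=q/v^2$ and $\xi=\theta/(vq)$. On functions of $(\rho,\xi)$, the first-order part of $D_\gamma$ is $v$ times the derivative, written with a dot, along the system

$$\dot\rho=\rho(1+\xi-2\rho),\qquad\dot\xi=\gamma\rho+\xi(1-\rho-\xi).\tag{13}$$

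The function $6\rho-7+2/\rho$ increases on $[2/3,\infty)$ and takes the values $0$, $\gamma_0$, $6$ at $2/3$, $5/7$, $2$. Let $\rho_*\in(2/3,2)$ be the point where it equals $\gamma$, and put $\xi_*=2\rho_*-1$. Then $(\rho_*,\xi_*)$ is an equilibrium of (13). The number

$$\tau=d\rho_*-d+2$$

is positive in case (i) and zero in case (ii).

Let $\delta=(\delta_1,\delta_2)=(\rho-\rho_*,\xi-\xi_*)$ and $\beta=\gamma/\xi_*=3-2/\rho_*\in(0,2)$. Volterra's function $L=\rho-\rho_*\log\rho+\xi-\xi_*\log\xi$ satisfies

$$\dot L=-2\delta_1^2+\beta\delta_1\delta_2-(1+\beta\rho/\xi)\delta_2^2\le-\tfrac13|\delta|^2.\tag{14}$$

Next let

$$A=\frac{\xi+(5-3/\rho_*)\rho}{6\rho_*-2/\rho_*},$$

whose denominator is positive. The field (13) is quadratic, and its Jacobian at the equilibrium has rows $(-2\rho_*,\ \rho_*)$ and $(\gamma-\xi_*,\ 3-5\rho_*)$. It follows that $\dot A+\delta_1$ is a quadratic form in $\delta$. By (14), for large $\Lambda$ the function $\Phi=\exp(dA-\Lambda L)$ satisfies

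$$\dot\Phi+(d\rho-d+2)\Phi\ge(\tau+|\delta|^2)\Phi$$

on the whole open quadrant.

*Step 2: a function supported in $\overline\Omega$.* Write $s^{[\alpha]}=\operatorname{sgn}(s)|s|^\alpha$. Set $G_0=v^{[d]}\Phi(\rho,\xi)$ on $\Omega$ and $G_0=0$ elsewhere. On $\Omega$,

$$D_\gamma G_0\ge|v|^{d+1}(\tau+|\delta|^2)\Phi,\tag{15}$$

and the partial derivatives of $G_0$ in $v$, $q$, $\theta$ are

$$|v|^{d-1}(d\Phi-2\rho\Phi_\rho-\xi\Phi_\xi),\qquad v^{[d-2]}(\Phi_\rho-\xi\Phi_\xi/\rho),\qquad|v|^{d-3}\Phi_\xi/\rho .$$

For large $\Lambda$ we have $\Phi=\rho^{\Lambda\rho_*}\xi^{\Lambda\xi_*}e^{-c_1\rho-c_2\xi}$, with $c_1,c_2>0$ and both powers at least 3. So $\Phi$ and the functions of $(\rho,\xi)$ just displayed are bounded, and they tend to 0 as $(\rho,\xi)$ leaves compact subsets of the open quadrant. Thus $G_0$ and its gradient tend to 0 at $\partial\Omega$, and $G_0\in C^1(\mathbb R^3)$.

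*Step 3: the complement of $\Omega$.* We use the following compactness fact.

(C) If $P_1,P_2$ are continuous on a compact set, $P_1\ge0$, and $P_2>0$ wherever $P_1=0$, then $\Lambda'P_1+P_2>0$ for large $\Lambda'$.

Let $j=(d-3)/2>1$. The four functions $H_i$ below are $C^1$ and have degree $d$.

| $i$ | $Z_i$ | $H_i$ | $D_\gamma H_i$ on $Z_i$ |
|---|---|---|---|
| 1 | $\Omega^c$ | $q_+^j\theta$ | $jq_+^{j-1}\theta^2-(j-1)q_+^jv\theta+\gamma q_+^{j+2}$ |
| 2 | $\{q\le0\}$ | $-v^{[d]}$ | $\lvert v\rvert^{d-1}\{(d-2)v^2-dq\}$ |
| 3 | $\{v=0,\ q\le0\}$ | $-v\lvert q\rvert^{(d-1)/2}$ | $\lvert q\rvert^{(d+1)/2}$ |
| 4 | $\{v=q=0\}$ | $q\,\theta^{[(d-2)/3]}$ | $\lvert\theta\rvert^{(d+1)/3}$ |

On $Z_i$, the function $D_\gamma H_i$ is nonnegative and vanishes exactly on $Z_{i+1}$, where $Z_5=\{0\}$. Start from $H_4$ and apply (C) on $Z_i\cap\{N=1\}$ for $i=3,2,1$. This gives a linear combination $H$ of the $H_i$ with $D_\gamma H>0$ on $\Omega^c\cap\{N=1\}$.

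*Step 4: gluing.* Take a smooth function $\chi(\rho,\xi)$ with compact support in the open quadrant, equal to 1 on an open disc around $(\rho_*,\xi_*)$. Extend it by 0 outside $\Omega$. Then $(1-\chi)H$ is $C^1$ away from the origin, and also at the origin because its degree exceeds 3. Put

$$G=\Lambda'G_0+(1-\chi)H .$$

Let $O$ be the part of $\{N=1\}\cap\Omega$ where $(\rho,\xi)$ lies in the disc. On the compact set $\{N=1\}\setminus O$, the function $D_\gamma G_0$ is nonnegative by (15) and vanishes only on $\Omega^c$. There $D_\gamma\{(1-\chi)H\}=D_\gamma H>0$. By (C), $D_\gamma G\ge c$ on $\{N=1\}\setminus O$ for large $\Lambda'$. On $O$ we have $G=\Lambda'G_0$, so $D_\gamma G\ge c(\tau+|\delta|^2)$. Homogeneity now gives (i).

In case (ii), $(\rho_*,\xi_*)=(5/7,3/7)$. Hence $\Delta\asymp|\delta|^2$ on $O$ and $\Delta\asymp1$ on $\{N=1\}\setminus O$, so $D_{\gamma_0}G\ge c\Delta$. At $\delta=0$ we have $\Phi_\xi=7A_\xi\Phi>0$. Thus $G_\theta=\Lambda'v^4\Phi_\xi/\rho$ is there a fixed positive multiple of $q^2$. Rescale $G$ so that this multiple is 1. Then $|G_\theta-q^2|\le C|\delta|$ on $O$, and (ii) follows. □

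**Lemma 3.** *Let $d$ and $\gamma$ be as in Lemma 2(i). Then*

$$\langle(1+N)^{d+1}\rangle\le C\langle b_\gamma^2\rangle .$$

**Proof.** Let $\eta$ be smooth and compactly supported, with $0\le\eta\le1$ and $|\eta'|\le1$. Take $G$ from Lemma 2(i), multiply (12) by $\eta^{d+1}$ and integrate by parts. This gives

$$\langle(\eta N)^{d+1}\rangle\le C\big\langle(\eta N)^{d-3}|b_\gamma|+(\eta N)^{d-1}+(\eta N)^d\big\rangle .$$

Since $2(d-3)\le d+1$, Young's inequality yields $\langle(\eta N)^{d+1}\rangle\le C\langle b_\gamma^2+1\rangle$. Let $\eta\uparrow1$ and apply Lemma 1. □

Lemma 3 also removes any need for boundary conditions on $f$. Suppose that $\kappa<35$ and $\|B_{TS}\|<\infty$. Then $\langle(1+N)^8\rangle<\infty$. For every $G\in C^1$ of degree between 3 and 7, both $\phi^2e^tG$ and its derivative (12) are therefore integrable. Hence

$$\int_{\mathbb R}(\phi^2e^tG)'\,dt=0.\tag{16}$$

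The last lemma turns a trough profile into a family of densities.

**Lemma 4.** *Let $\psi\in C^4(\mathbb R)$ be positive and even, with $t^i\psi^{(i)}(t)/\psi(t)$ bounded for $1\le i\le4$. Put*

$$T_M(\psi)=\int_{-M}^M\Big\{\frac\kappa3\psi''''-\frac{(\psi'')^2}\psi\Big\}^2,\qquad J_M(\psi)=\int_{-M}^M\Big\{\psi\Big(\frac{\psi''}\psi\Big)''\Big\}^2 .$$

*If $\psi(M)^2M^{-7}=o\{J_M(\psi)\}$ as $M\to\infty$, then $m(\kappa)^2\le\liminf_M T_M(\psi)/J_M(\psi)$.*

**Proof.** Take a smooth $\eta$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Set

$$\psi_M(s)=\eta(s)\,\psi(Ms)/\psi(M)+1-\eta(s).$$

On $1\le|s|\le2$, the functions $\psi_M$ and $1/\psi_M$ and the first four derivatives of $\psi_M$ are bounded uniformly in $M$. Therefore

$$T_2(\psi_M)=M^7\psi(M)^{-2}T_M(\psi)+O(1),\qquad J_2(\psi_M)=M^7\psi(M)^{-2}J_M(\psi)+O(1).$$

Fix a smooth positive $\phi_0$ equal to 1 on $[-1,1]$ and to $e^{-t^2}$ for $|t|\ge2$. Let $f$ be the density with $f(e^t)\propto\phi_0(t)\psi_M(t/\epsilon)$. It belongs to $\mathcal F$, and the substitution $t=\epsilon s$ shows that $r(f)^2\to T_2(\psi_M)/J_2(\psi_M)$ as $\epsilon\to0$. Now let $M\to\infty$. □

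### 5.3. Proof of Theorem 1

By (5), part (i) is the statement that $m(\kappa)>0$ exactly when $\kappa<35$.

#### 5.3.1. Positivity for $\kappa<35$

Here $\gamma>\gamma_0$. By (11), $|q''|\le|b_\gamma|+C(1+N)^4$. Lemma 3 with $d=7$ gives $\langle(q'')^2\rangle\le C\langle b_\gamma^2\rangle$, so $m(\kappa)>0$.

#### 5.3.2. The upper bound

Take $\psi=(1+t^2)^{7/4}$. As $|t|\to\infty$, the expressions in braces in Lemma 4 are

$$\tfrac{35}4\big\{\tfrac{\kappa-35}4+o(1)\big\}|t|^{-1/2}\qquad\text{and}\qquad\tfrac{35}4\{6+o(1)\}|t|^{-1/2}.$$

So $J_M(\psi)\to\infty$, while $\psi(M)^2M^{-7}\to1$. Lemma 4 gives $m(\kappa)\le|35-\kappa|/24$.

It remains to show that $m(\kappa)=0$ for $\kappa>35$. In that case $\rho_*<5/7$. Let $\psi$ be the even solution of

$$\psi\psi''''=\gamma(\psi'')^2,\qquad\psi(0)=\psi''(0)=1,\qquad\psi'(0)=\psi'''(0)=0 .$$

For $t>0$ in its interval of existence, $\psi$ and its first three derivatives are positive. Form $v,q,\theta$ from $\psi$. Then $(\rho,\xi)$ solves (13) with $\log\psi$ as the time variable.

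The function $L$ is proper on the open quadrant, so by (14) every orbit of (13) in that quadrant converges to $(\rho_*,\xi_*)$. Since $d\log v/d\log\psi=\rho-1$ and $\rho_*<1$, the function $v$ stays bounded. Hence $\psi$ exists for all $t$, and it tends to infinity by convexity.

Moreover $(1/v)'=1-\rho$, so $tv(t)\to1/(1-\rho_*)<7/2$. It follows that the ratios $t^i\psi^{(i)}/\psi$ are bounded and that $\psi(M)^2M^{-7}\to0$. The function $q$ is not affine, because $q(0)=1$ and $q(\infty)=0$. So $J_M(\psi)$ increases to a positive limit, whereas $T_M(\psi)=0$. Lemma 4 gives $m(\kappa)=0$. This proves (i) and the inequality in (ii).

#### 5.3.3. Equality near the threshold

Let $\gamma=\gamma_0+\epsilon$ with $\epsilon>0$. We may assume that $\langle b_\gamma^2\rangle<\infty$. Then all the integrals below are finite, and (16) applies. Put

$$b=b_{\gamma_0}=b_\gamma+\epsilon q^2,\qquad D=D_{\gamma_0},\qquad S=\langle b^2\rangle,\qquad Y=-\langle q^2b\rangle .$$

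All constants in this subsection are absolute. Lemma 3, with $d=6$ and the parameter $\gamma_0$, gives $\langle(1+N)^7\rangle\le CS$. By (12) and (16), each fixed $G\in C^1$ of degree 7 therefore satisfies

$$|\langle DG+bG_\theta\rangle|\le CS.\tag{17}$$

For the function $G$ of Lemma 2(ii), this yields

$$c\langle\Delta\rangle\le Y+C(S\langle\Delta\rangle)^{1/2}+CS .$$

Hence there is a constant $C_0$ such that $W=Y+C_0S$ satisfies

$$\langle\Delta\rangle+S+|Y|\le CW .$$

For $\epsilon\le1/(2C_0)$ we obtain

$$\langle b_\gamma^2\rangle=\epsilon^2\langle q^4\rangle+2\epsilon Y+S\ge\epsilon^2\langle q^4\rangle+2\epsilon W.\tag{18}$$

Now let $\lambda=24/35$. By (11),

$$q''=\lambda q^2+b+q+P,\qquad P=-\tfrac85q^2-2v\theta+2v^2q=-\tfrac8{35}q(7q-5v^2)-\tfrac27v(7\theta-3vq).$$

In particular $P^2\le C\Delta$. We have $D(vq^3)=q^4-2v^2q^3+3vq^2\theta$ and $D(v^7)=v^6(7q-5v^2)$, so

$$q^2P+\tfrac23D(vq^3)+\tfrac2{15}\big(\tfrac57\big)^3D(v^7)=-\tfrac2{15}\Big\{q^3-\big(\tfrac57v^2\big)^3\Big\}(7q-5v^2)\le0 .$$

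Neither $vq^3$ nor $v^7$ depends on $\theta$, so (17) gives $\langle q^2P\rangle\le CS$. Expanding the square,

$$\langle(q'')^2\rangle=\lambda^2\langle q^4\rangle-2\lambda Y+2\lambda\langle q^3+q^2P\rangle+\langle(b+q+P)^2\rangle\le\lambda^2\langle q^4\rangle+CW.\tag{19}$$

By (18) and (19), $\langle b_\gamma^2\rangle\ge(\epsilon/\lambda)^2\langle(q'')^2\rangle$ whenever $\epsilon$ is below an absolute constant. Thus

$$r(f)\ge\frac{\epsilon}{\gamma\lambda}=\frac{35-\kappa}{24},$$

which completes (ii).

#### 5.3.4. Lognormal densities

Here $\phi\propto\exp\{-t-t^2/(2\sigma^2)\}$, so $v=-1-t/\sigma^2$ and

$$q=v^2-\sigma^{-2},\qquad q''=2\sigma^{-4},\qquad\phi''''/\phi=v^4-6v^2\sigma^{-2}+3\sigma^{-4}.$$

Under the probability measure proportional to $\phi^2e^tdt$, the variable $v$ is normal with mean $-1/2$ and variance $1/(2\sigma^2)$. As $\sigma\to\infty$, $B_{TS}/\phi$ therefore converges in mean square to

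$$\frac\kappa3\Big(\frac1{16}-\frac14\Big)-\frac1{16}=-\frac{\kappa+1}{16}.$$

Since $B_{JLN}/\phi=2\sigma^{-4}$, part (iii) follows. □

### 5.4. Proof of Theorem 2

Here $\gamma=1$. Write $p=q'=\theta-vq$ and $b=b_1$, so that $b=p'+2vp-q$ by (11). For the lower bounds we may assume that $\langle b^2\rangle<\infty$. Let $\mathcal DG=G'+(2v+1)G$, where the prime is the total derivative in $t$. By (16), $\langle\mathcal DG\rangle=0$ for each $G$ used below.

#### 5.4.1. An identity, and part (iii)

Direct expansion gives the following variant of Bochner's formula:

$$b^2-(p')^2=\mathcal D(2vp^2-2qp)+R,\qquad R=(1-2v-2v')p^2+(p+q)^2 .$$

Consequently

$$\|B_{TS}\|^2-\|B_{JLN}\|^2=\langle R\rangle.\tag{20}$$

The condition in (iii) says that $v+v'\le1/2$, and then $\langle R\rangle\ge\langle(p+q)^2\rangle$. If the last integral vanished, $q$ would be a multiple of $e^{-t}$. The bounded function $\phi$ would then be convex or concave on $\mathbb R$, hence constant, which is impossible for a density $f$. So $r(f)>1$. Since $e=r^{1/4}$ for $a=1/2$, this proves (iii).

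#### 5.4.2. Part (i)

Let

$$G=\tfrac43q_+^2p+\tfrac{32}{27}vq_+^3-\tfrac89q_+^3 .$$

We claim that $\frac9{16}b^2+R+\mathcal DG\ge0$ everywhere. By (10),

$$R=(1-2v+2v^2-2q)p^2+(p+q)^2 .$$

Where $q\le0$, we have $\mathcal DG=0$ and $R\ge0$. Where $q>0$,

$$\mathcal DG=\tfrac43q^2b+\tfrac83qp^2+\big(\tfrac{32}9v-\tfrac43\big)q^2p+\tfrac{32}{27}q^4+\big(\tfrac{32}{27}v^2-\tfrac{16}{27}v+\tfrac49\big)q^3,$$

and therefore

$$\begin{aligned}\tfrac9{16}b^2+R+\mathcal DG={}&\big(\tfrac34b+\tfrac89q^2\big)^2+2\big\{\tfrac49q^2+(v-\tfrac12)p\big\}^2+\tfrac23q\big\{p+\tfrac13(4v-1)q\big\}^2\\&+\tfrac{10}{27}q^3+\tfrac12p^2+(p+q)^2 .\end{aligned}$$

This proves the claim. Integrating it and using (20) gives $\|B_{JLN}\|^2\le\frac{25}{16}\|B_{TS}\|^2$, that is, $m(3)\ge4/5$.

For the upper bound, apply Lemma 4 to $\psi=(1+t^2)^{1/2}$. For this profile

$$T_\infty=16\int_{\mathbb R}\frac{(3t^2-1)^2}{(1+t^2)^7}\,dt=\frac{42\pi}{16},\qquad J_\infty=16\int_{\mathbb R}\frac{(5t^2-1)^2}{(1+t^2)^7}\,dt=\frac{49\pi}{16},$$

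so $m(3)^2\le6/7$.

#### 5.4.3. Part (ii)

Put $a=e^{-2s}$. Gaussian integration gives

$$\frac{V_{JLN}}{\int K^2}=4-4\sqrt{2/3}+\sqrt{1/2}<1.4412,\qquad\frac{a^{-1/4}V_{TS}}{\int K^2}=\frac{\cosh(5s/2)-(\cosh s)^{-1/2}}{\cosh2s-1}.$$

The second ratio tends to $27/16$ as $a\to1$, a constant familiar from Igarashi and Kakizawa (2015). It is never smaller than this limit. Indeed,

$$(\cosh s)^{-1/2}\le(1+s^2/2)^{-1/2}\le1-\tfrac14s^2+\tfrac3{32}s^4,$$

and every Taylor coefficient of

$$\cosh(5s/2)-1+\tfrac14s^2-\tfrac3{32}s^4-\tfrac{27}{16}(\cosh2s-1)$$

is nonnegative. By (5) and part (i),

$$e(f)\ge\frac{27}{16}\cdot\frac{(2/5)^{1/4}}{1.4412}>0.93.\qquad\square$$

**Remark.** For ordinary symmetric kernels on $\mathbb R$, the bias functionals are $\frac\kappa3f''''-(f'')^2/f$ and $f(f''/f)''$. The infimum of the ratio of their $L^2(\mathbb R)$ norms, over bounded positive $C^4$ densities, obeys the same bounds as $m(\kappa)$. To see this, take $\phi=f$, omit the weight $e^t$, and omit the term $-q$ in $b_\gamma$. The last two terms of (12) then disappear. Letting $\sup|\eta'|\to0$ in the proof of Lemma 3 gives $\langle N^8\rangle\le C\langle b_\gamma^2\rangle$ for $\gamma>\gamma_0$, without Lemma 1. The remaining arguments hold with the integrands of degree below 8 deleted. In particular, the right side of (20) becomes $-2\langle v'p^2\rangle$, which is nonnegative for every log-concave density.

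## 6. Conclusion

Under A1 and A2, with asymptotically optimal bandwidths, the two multiplicative corrections carry unequal risks. Choosing TS can cost an unbounded factor in sample size, whatever the generator. Choosing JLN costs at most a bounded factor exactly when the kurtosis of the generator is below 35, and with the classical BS kernel it requires at most 8% more observations.

These statements concern leading terms at each fixed density, and they do not cover finite samples or data-driven bandwidths. The constant $\kappa_0$ and the lower bounds for $\kappa\ne3$ outside the range $\kappa\ge\kappa_0$ come from compactness and are not explicit. The exact value of $m(3)$, which lies in $[4/5,\sqrt{6/7}]$, remains open.
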